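# Exact Bayesian Limits of Generalized Tensor Ring Inference at Fixed Order and Growing Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limiting mutual information of a random tensor ring observed at uniformly random entries through a general output channel. The order $d\ge2$ is fixed, the core entries are independent, centered and sub-Gaussian, and the number of samples is proportional to the number of parameters. The ranks $r$ and mode sizes $N$ diverge subject to $r^2=o(N^{d-1})$, so the rank may be proportional to the mode size whenever $d\ge4$. Under mild regularity of the channel, the limit is the minimum of an explicit function of $d$ scalars. Outside countably many sampling ratios, we also obtain the limiting predictive distribution and, for additive Gaussian noise, the exact minimum mean-squared error. The main step is a central limit theorem for a tensor entry under the exact posterior. The results extend to the CP model with diverging rank $o(N^{d-1})$. They are information-theoretic and assert no efficient algorithm.

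## 1 Introduction

### 1.1 Motivations

The tensor ring (TR) format (Zhao et al. 2016) writes each entry of a tensor as the trace of a product of matrices. Li, Lan and Wang (2025) posed the Bayesian inference problem for this format, with independent priors on the core entries and an arbitrary entrywise likelihood. Their algorithm, TeG-AMP, aims at the minimum mean-squared error (MMSE). Its heuristic derivation assumes that, at large rank, an entry is Gaussian conditionally on the other observations.

This leaves two questions. Is the Gaussian assumption true for the exact posterior? What is the optimal error? The usual central limit theorem does not answer the first, since an entry depends on order $r^2$ unknowns and the data correlate them. For matrices of rank proportional to their size, the analogous mean-field theory is understood to be incorrect (Maillard et al. 2022).

### 1.2 Related Works

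For generalized linear models with a known random design, Barbier et al. (2019) proved the replica formula for general priors and channels. When two factors are unknown, the corresponding algorithm is BiG-AMP (Parker, Schniter and Cevher 2014), and the replica prediction is due to Kabashima et al. (2016). Our formula has their form when $d=2$. Cavaliere et al. (2025) gave a replica analysis of sparsely sampled CP-type models of large rank. Neither prediction comes with a proof.

Rigorous formulas for tensors concern mainly fixed rank and additive Gaussian noise (Lesieur et al. 2017; Barbier, Macris and Miolane 2017; Chen, Mourrat and Xia 2022). For matrices, Barbier, Ko and Rahman (2024) allow slowly growing rank, and Pourkamali, Barbier and Macris (2024) treat growing rank under rotational invariance. For symmetric tensors of order $d$, Morsi and Rahman (2026) prove a fixed-rank result and conjecture an extension to rank $o((\log N)^{1/d})$. Cheng et al. (2026) prove state evolution for a class of models that includes tensor rings of fixed rank. Guarantees for noisy TR completion, such as those of Qiu et al. (2022), bound the error without identifying its limit.

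Our proof draws on three earlier ideas. These are the study of functions with low-complexity gradients (Chatterjee and Dembo 2016; Eldan 2018), the use of weak Gaussian observations as inexpensive side information (El Alaoui and Montanari 2022), and the Hamilton–Jacobi approach to inference (Mourrat 2021).

### 1.3 Main Contributions

The TR results assume fixed order, centered sub-Gaussian priors, a regular channel, $r\to\infty$ and $r^2=o(N^{d-1})$.

1) We prove an exact formula for the mutual information (Theorem 1). To our knowledge, the earlier literature contains no proof of such a formula for tensor completion with polynomially growing rank and general priors and channels.

2) Outside countably many sampling ratios, we prove that the posterior of an entry is asymptotically Gaussian once vanishing side information is added (Theorem 2). For additive Gaussian noise no side information is needed, and the exact MMSE follows.

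3) We locate a discontinuous completion threshold for Gaussian cores of equal sizes with Gaussian noise and $d\ge3$ (Corollary 1). We also extend the theorems to the CP model (Theorem 3).

All proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Tensor Ring Model

The $i$-th core $Z_i$ consists of slices $Z_i(x)\in\mathbb R^{r_i\times r_{i+1}}$, $x\in[N_i]$, where $r_{d+1}=r_1$. The tensor entries are

$$u_{\mathbf x}=(r_1\cdots r_d)^{-1/2}\operatorname{Tr}\{Z_1(x_1)\cdots Z_d(x_d)\}.\tag{1}$$

Put $n_i=r_iN_ir_{i+1}$ and $n=\sum_in_i$, and regard $Z=(Z_1,\dots,Z_d)$ as a vector in $\mathbb R^n$.

**(A1)** All core entries are independent. Those of $Z_i$ have a fixed sub-Gaussian law $\pi_i$ with mean $0$ and variance $1$.

**(A2)** The order $d\ge2$ is fixed, the ratios $r_i/r$ and $N_i/N$ have positive finite limits, $r\to\infty$, and $r^2/N^{d-1}\to0$.

Thus $\mathbb Eu_{\mathbf x}^2=1$ and $n_i/n\to\kappa_i>0$. The last condition in (A2) says that the parameters are a vanishing fraction of the entries.

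### 2.2 Problem Formulation

We observe $m$ pairs $(\mathbf x,v)$, independent given $Z$, where $\mathbf x$ is uniform and $v\in\mathbb R$ has density $p(\cdot\mid u_{\mathbf x})$. We let $m/n\to\alpha$.

**(A3)** The density is taken with respect to a probability measure $\mu$. The map $u\mapsto p(\cdot\mid u)\in L^1(\mu)$ is continuous at almost every $u$ and is not almost everywhere constant. Moreover, $\int p\log^2p\,d\mu\le C(1+|u|)^C$.

Examples are additive Gaussian noise, noisy phase retrieval, logistic outputs, and noiseless quantization into finitely many intervals, including the sign channel.

We also allow side information $Y_i=\sqrt{h_i}Z_i+\xi_i$, with $h\in[0,\infty)^d$ and standard Gaussian $\xi_i$. The completion problem itself is $h=0$. Write $\mathcal D=\mathcal D(m,h)$ for all the data, and

$$\hat Z=\mathbb E[Z\mid\mathcal D],\qquad \operatorname{mmse}(X\mid B)=\mathbb E\|X-\mathbb E[X\mid B]\|^2.$$

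The model is invariant under relabeling the indices of each mode, so $\mathbf x$ below is an arbitrary fixed index. We write $\operatorname{avg}$ for an arithmetic mean and $\|\cdot\|_{\rm op}$ for the operator norm. Other norms of vectors and matrices are Euclidean.

## 3 Bayesian Limits of Tensor Ring Inference

### 3.1 Mutual Information

Let $V,W$ be independent standard Gaussians. The channel enters through

$$J(Q)=I(u;v\mid V),\qquad u=\sqrt Q\,V+\sqrt{1-Q}\,W,\quad v\sim p(\cdot\mid u).$$

The priors enter through $I_i(\gamma)=I(z;\sqrt\gamma z+W)$, where $z\sim\pi_i$, and

$$R_i(q)=\sup_{\gamma\ge0}\Big\{I_i(\gamma)-\frac\gamma2(1-q)\Big\}\in[0,\infty].$$

For $q\in[0,1]^d$, define

$$\Phi(q;\alpha,h)=\alpha J(q_1\cdots q_d)+\sum_{i=1}^d\kappa_i\Big[R_i(q_i)+\frac{h_i}2(1-q_i)\Big].\tag{2}$$

**Theorem 1.** *Under (A1)–(A3), for every $\alpha\ge0$ and $h\in[0,\infty)^d$,*

$$\lim\frac1nI(Z;\mathcal D)=\min_{q\in[0,1]^d}\Phi(q;\alpha,h).$$

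**Remark 1 (Relation to TeG-AMP).** For additive Gaussian noise of variance $\sigma^2$, an interior minimizer satisfies

$$\gamma_i=h_i+\frac{\alpha}{\kappa_i}\,\frac{\prod_{j\ne i}q_j}{\sigma^2+1-\prod_jq_j},\qquad q_i=1-\operatorname{mmse}(z\mid\sqrt{\gamma_i}z+W).$$

These equations arise formally by averaging the message variances of Li, Lan and Wang. Their $\nu^p$ corresponds to $1-\prod_jq_j$, and their $1/\nu^r$ to $\gamma_i-h_i$. Theorem 1 selects among the solutions. This correspondence is not used in the proof.

### 3.2 Gaussian Approximation

Fix a mode $i$ and put $D=r_ir_{i+1}$. Write $u_{\mathbf x}=\langle Z_i(x_i),g_y\rangle$, where $y=(x_j)_{j\ne i}$ and $g_y\in\mathbb R^D$ is the transposed product of the other slices, normalized as in (1). The first lemma concerns only the prior.

**Lemma 1.** *Under (A1)–(A2), $u_{\mathbf x}$ has bounded moments of every order and converges in law to $\mathcal N(0,1)$. Let $S=\prod_{j\ne i}S_j$ be deterministic, with $\min_j|S_j|\to\infty$ and $D=o(|S|)$. There are vectors $\bar g_y$, $y\in S$, determined by the slices indexed by the $S_j$, such that*

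$$\|\bar g_y\|\le2,\qquad \operatorname{avg}_y\bar g_y\bar g_y^T\preceq\frac2DI,$$

$$\mathbb E\operatorname{avg}_y\|g_y-\bar g_y\|^2\to0,\qquad D\,\mathbb E\operatorname{avg}_{y,y'}\langle\bar g_y,\bar g_{y'}\rangle^4\to0.$$

Assume (A1)–(A3) for the rest of this section. Let $F_n(m/n,h)=I(Z;\mathcal D)/n$, interpolated linearly in the first variable. These functions are uniformly Lipschitz (Appendix A). Pass to a subsequence on which they converge locally uniformly to some $F$, and set

$$q_i(\alpha,h)=1-\frac2{\kappa_i}\partial_{h_i}^+F(\alpha,h).\tag{3}$$

Call $(\alpha,h)$ *regular* if its coordinates are positive and $F(\alpha,\cdot)$ is differentiable at $h$. The next four statements hold at every regular point, along this subsequence. In them, $\Theta$ is any auxiliary random variable.

**Lemma 2.** *We have $\mathbb E\|\hat Z_i\|^2/n_i\to q_i$. If $I(Z;\Theta\mid\mathcal D)=o(n)$, then $\mathbb E\|\mathbb E[Z\mid\mathcal D,\Theta]-\hat Z\|^2=o(n)$.*

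**Lemma 3.** *If $I(Z,\mathcal D;\Theta)=o(n)$, there is a copy $(Z^\sharp,\hat Z^\sharp)$ of $(Z,\hat Z)$, independent of $\Theta$, with*

$$\mathbb E\|Z-Z^\sharp\|^2+\mathbb E\|\hat Z-\hat Z^\sharp\|^2=o(n).$$

For fixed $k$, let $Z^1,\dots,Z^k$ be *replicas*, that is, conditionally independent draws from the posterior. Put $q_i^{aa}=1$ and $q_i^{ab}=q_i$ for $a\ne b$.

**Lemma 4.** *Suppose $I(\mathcal D,Z^1,\dots,Z^k;\Theta)=o(n)$. For every matrix $M=M(\Theta)$ of uniformly bounded operator norm,*

$$\mathbb E\|\mathbb E[Z^a\mid\Theta]\|^2=o(n),\qquad \mathbb E\langle MZ_i^a,Z_i^b\rangle=q_i^{ab}\,\mathbb E\operatorname{Tr}M+o(n).\tag{4}$$

*Moreover, for mode $1$, $\langle g_y^a,g_y^b\rangle\to\prod_{j\ge2}q_j^{ab}$ in probability.*

Let $\nu_Q$ denote the random probability measure $\mathcal N(\sqrt Q\,V,1-Q)$.

**Proposition 1.** *Let $Q=\prod_iq_i$. The replica entries $(u_{\mathbf x}^1,\dots,u_{\mathbf x}^k)$ converge in law to a centered Gaussian vector with unit variances and covariances $Q$. The posterior law of $u_{\mathbf x}$ converges in distribution to $\nu_Q$.*

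**Remark 2 (Differences).** A cavity argument would try to show that whole slices are nearly independent under the posterior. We never need this. Instead, we show that the vector field in Stein's identity is nearly affine, with coefficients computable from very noisy copies of the replicas. These copies carry $o(n)$ information, so (4) applies.

### 3.3 Completing the Loop

The information gained from one more sample is determined by the posterior law of an entry. Proposition 1 therefore gives, at every regular point,

$$\partial_\alpha^+F\le J(q_1\cdots q_d)\le\partial_\alpha^-F.\tag{5}$$

Together with (3), this is a Hamilton–Jacobi equation with initial condition $F(0,h)=\sum_i\kappa_iI_i(h_i)$. Its nonlinearity need not be convex or concave. Appendix F solves it using correlation inequalities and obtains Theorem 1.

### 3.4 Limiting Posteriors

For a law $\nu$, write $p_\nu=\int p(\cdot\mid u)\,\nu(du)$.

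**Theorem 2.** *Assume (A1)–(A3), and let $\alpha>0$ and $h\in[0,\infty)^d$. Suppose all minimizers of (2) have the same product $Q$. For each $h$, this holds for all but countably many $\alpha$. Then:*

*(a) There are $h^{(n)}\ge h$ with $h^{(n)}\to h$ such that the law of $u_{\mathbf x}$ given $\mathcal D(m,h^{(n)})$ converges in distribution to $\nu_Q$.*

*(b) The predictive density of a new output at $\mathbf x$, given $\mathcal D(m,h)$, converges in distribution in $L^1(\mu)$ to $p_{\nu_Q}$.*

*(c) For additive Gaussian noise, (a) holds with $h^{(n)}=h$, and*

$$\mathbb E\operatorname{avg}_{\mathbf x}\big(u_{\mathbf x}-\mathbb E[u_{\mathbf x}\mid\mathcal D]\big)^2\to1-Q.$$

The perturbation in (a) breaks symmetries such as the sign ambiguity of phase retrieval.

## 4 Discussions & Extension

### 4.1 Tensor Completion with Gaussian Cores

Li, Lan and Wang simulate Gaussian cores with Gaussian noise. For equal sizes, the answer is one-dimensional.

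**Corollary 1.** *Assume (A2) with $d\ge3$, equal ranks and equal mode sizes. Take standard Gaussian cores, additive Gaussian noise of variance $\sigma^2>0$, and $h=0$. The MMSE per entry tends to $1-q^d$ whenever $q$ is the unique minimizer on $[0,1)$ of*

$$\varphi(q)=\frac\alpha2\log\Big(1+\frac{1-q^d}{\sigma^2}\Big)-\frac{q+\log(1-q)}2.$$

*Define*

$$\alpha_c=\inf_{0<q<1}\frac{q+\log(1-q)}{\log\big(1-q^d/(1+\sigma^2)\big)}.\tag{6}$$

*For $\alpha<\alpha_c$, the MMSE tends to $1$. For $\alpha>\alpha_c$, the minimizers are positive, and they stay away from $0$ as $\alpha\downarrow\alpha_c$. Always $\alpha_c\ge1$. As $\sigma\to0$, $\alpha_c\to1$, and for fixed $\alpha>1$ the minimizers tend to $1$.*

In this setting, if $\alpha<1$, no estimator asymptotically improves on the zero tensor at any fixed positive noise level.

### 4.2 Extension to CP Decomposition

The simplified algorithm TeS-AMP of Li, Lan and Wang uses the CP model

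$$u_{\mathbf x}=r^{-1/2}\sum_{\ell=1}^r\prod_{i=1}^dZ_i(x_i,\ell),\qquad n_i=N_ir.$$

**Theorem 3.** *Theorems 1 and 2 hold for this model under (A1) and (A3), provided $d\ge2$ is fixed, the ratios $N_i/N$ have positive finite limits, $r\to\infty$, and $r=o(N^{d-1})$.*

## 5 Conclusions

Under (A1)–(A3), the mutual information of TR inference is given by the scalar potential (2), even when the rank grows polynomially. Outside countably many sampling ratios, its minimizers also determine the optimal predictions. They provide an exact benchmark for message passing and any other method.

### Limitations and Future Works

We do not analyze the iterates of TeG-AMP or claim that an efficient algorithm attains these limits. Priors with nonzero mean are not covered. Neither is the dense regime $r^2\asymp N^{d-1}$, which includes $d=3$ with $r\asymp N$.

Li, Lan and Wang also let $d$ grow in proportion to $r$, and we do not treat that limit. There, even the prior has a non-Gaussian fourth moment. For Gaussian cores of equal rank, Wick's formula gives $\mathbb Eu_{\mathbf x}^4=(1+2/r)^d+2(1-1/r)^d$. This tends to $e^{2\tau}+2e^{-\tau}>3$ when $d/r\to\tau>0$, reflecting the log-normal effect described by Hanin and Nica (2020).

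## Appendix A. Background for the Proofs

### A.1 Standard Facts

**Gaussian channels** (Guo, Shamai and Verdú 2005; Payaró and Palomar 2009). If $Y'=\sqrt tX+\xi$, with standard Gaussian $\xi$ independent of $(X,B)$, then

$$\frac t2\operatorname{mmse}(X\mid B,Y')\le I(X;Y'\mid B)\le\frac t2\operatorname{mmse}(X\mid B).\tag{7}$$

Signal-to-noise ratios of independent Gaussian observations add. The function $I(Z;\mathcal D)$ is jointly concave in $h$, with $h_i$-derivative $\frac12\operatorname{mmse}(Z_i\mid\mathcal D)$.

**Transport** (Marton 1986). A law $\nu$ and a product law $\pi$ on $L$ coordinates have a coupling with expected Hamming distance at most $\sqrt{L\,\mathrm{KL}(\nu\|\pi)/2}$.

**Association** (Harris; Fortuin, Kasteleyn and Ginibre 1971). Nonnegative increasing functions satisfy $\mathbb E\prod_if_i\ge\prod_i\mathbb Ef_i$ under a product law. The same holds under a log-supermodular law on a product of finite chains.

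**Sub-Gaussian moments** (Vershynin 2018). A slice $B$ satisfies $\mathbb E\|B\|_{\rm op}^b\le C_br^{b/2}$. For a fixed linear map $\mathcal L$, it also satisfies $\mathbb E\|\mathcal LB\|^b\le C_b\|\mathcal L\|^b$, where the norm of $\mathcal L$ is its Frobenius norm.

Observations are independent given $Z$, so the information in a new observation decreases as others are added. In particular,

$$j_m(h)=I(Z;\mathcal D(m+1,h))-I(Z;\mathcal D(m,h))$$

is nonincreasing in $m$. It is bounded by (A3) and the moment bounds of Lemma 1. Hence the $F_n$ are uniformly Lipschitz, concave in $\alpha$, and concave in $h$. The same principle applies to the difference quotients in $h_i$. It shows that each $q_i\in[0,1]$ in (3) is nondecreasing in every coordinate of $(\alpha,h)$.

### A.2 The Output Channel

Put $\mathcal E(\nu)=\int p_\nu\log p_\nu\,d\mu$. If $\nu_n$ is the posterior law of $u_{\mathbf x}$, then

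$$j_m=\mathbb E\mathcal E(\delta_{u_{\mathbf x}})-\mathbb E\mathcal E(\nu_n),\qquad J(Q)=\mathbb E\mathcal E(\nu_1)-\mathbb E\mathcal E(\nu_Q),\tag{8}$$

where $\nu_1=\delta_V$ is $\nu_Q$ at $Q=1$.

**Lemma 5.** *Suppose random laws $\nu_n$ converge in distribution to $\nu_Q$, and their means $\mathbb E\nu_n$ have bounded moments of every order. Then $p_{\nu_n}\to p_{\nu_Q}$ in distribution in $L^1(\mu)$, and $\mathbb E\mathcal E(\nu_n)\to\mathbb E\mathcal E(\nu_Q)$. The function $J$ is continuous, concave and strictly decreasing.*

*Proof.* By Skorokhod representation, assume almost sure convergence. Since $\mathbb E\nu_Q=\mathcal N(0,1)$, almost surely $\nu_Q$ gives no mass to the discontinuities of the channel. A second Skorokhod coupling gives $\|p_{\nu_n}-p_{\nu_Q}\|_{L^1}\to0$.

The function $t(\log_+t)^2$ is convex, so (A3) bounds $\mathbb E\int p_{\nu_n}(\log_+p_{\nu_n})^2d\mu$. Thus $p_{\nu_n}\log p_{\nu_n}$ is uniformly integrable, and the expectations converge. Continuity of $J$ follows.

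Now write $u=B_1$ for a Brownian motion $B$, and put $K(Q)=I(B_Q;v)=J(0)-J(Q)$. Let $X_0,X_1,X_2$ be consecutive increments of lengths $Q,\delta,\delta$. The sum of any subcollection is sufficient for $v$. By independence,

$$K(Q+2\delta)-K(Q+\delta)=I(X_2;v\mid X_0,X_1)\ge I(X_2;v\mid X_0)=K(Q+\delta)-K(Q).$$

So $K$ is convex, with $K(0)=0$. For bounded $f$ and Hermite polynomials $H_b$, we have $\mathbb E[f(v)H_b(V)]=Q^{b/2}\mathbb E[f(v)H_b(u)]$. If $K(Q)=0$ for some $Q>0$, then $v$ is therefore independent of $u$, contrary to (A3). Hence $K$ is strictly increasing. ∎

## Appendix B. Proof of Lemma 1

Independence gives $\mathbb Eg_yg_y^T=I/D$. Applying the sub-Gaussian bounds one factor at a time shows that $\|g_y\|$, $u_{\mathbf x}$, and every coordinate of $\sqrt Dg_y$ have bounded moments.

If a slice $B$ with $r_j$ rows is independent of a matrix $P$, then independence of its rows gives

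$$\mathbb E\big(\|BP\|^2/r_j-\|P\|^2\big)^2\le Cr^{-1}\mathbb E\|P\|^4.$$

Removing the factors in turn shows $\|g_y\|\to1$ in probability. The fourth powers of the coordinates of $g_y$ have expected sum $O(1/D)$. Lyapunov's theorem, conditional on $g_y$, now gives the limit of $u_{\mathbf x}$.

If $y\ne y'$, choose a mode where they differ. With $c=(r_1\cdots r_d)^{-1/2}$,

$$\langle g_y,g_{y'}\rangle=c^2\langle PBR,P'B'R'\rangle,$$

where $B,B'$ are independent of each other and of the remaining factors. The conditional $L^4$ norm is at most $Cc^2\|P'^TP\|\,\|RR'^T\|$. This is at most $Cr^{1-d}$ times a product of $2(d-2)$ operator norms of slices. Thus

$$\mathbb E\langle g_y,g_{y'}\rangle^4\le C/D^2\qquad(y\ne y').\tag{9}$$

If $y,y'$ differ in every mode, the second moment is exactly $1/D$. Such pairs form a fraction $1-o(1)$ of $S^2$, and equal pairs form a fraction $o(1/D)$. Therefore

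$$\mathbb E\operatorname{avg}\langle g_y,g_{y'}\rangle^2=\frac{1+o(1)}D,\qquad \mathbb E\operatorname{avg}\langle g_y,g_{y'}\rangle^4=o(1/D).\tag{10}$$

Put $\Sigma=\operatorname{avg}_yg_yg_y^T$. By (10), $\mathbb E\|D\Sigma-I\|^2=o(D)$. Let $\Pi$ project onto the eigenvalues of $D\Sigma$ above $2$. Each such eigenvalue $t$ satisfies $t\le t^2\le4(t-1)^2$. Hence

$$\mathbb E\operatorname{avg}\|\Pi g_y\|^2=o(1),\qquad \mathbb E\operatorname{avg}\langle\Pi g_y,g_{y'}\rangle^2=o(1/D).$$

Take $\bar g_y=(I-\Pi)g_y\mathbf 1\{\|g_y\|\le2\}$. The first three required properties follow. The fourth follows from (10) and

$$\langle\bar g_y,\bar g_{y'}\rangle^4\le8\langle g_y,g_{y'}\rangle^4+128\langle\Pi g_y,g_{y'}\rangle^2.\qquad∎$$

## Appendix C. Proofs of Lemmas 2 and 3

### C.1 Proof of Lemma 2

Derivatives of concave functions converge where the limit is differentiable. Thus $\operatorname{mmse}(Z_i\mid\mathcal D)/n_i\to1-q_i$, which is the first claim.

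For a fresh observation $Y'=\sqrt tZ+\xi$, (7) and the chain rule give

$$\frac t2\operatorname{mmse}(Z\mid\mathcal D,\Theta)\ge I(Z;Y'\mid\mathcal D)-I(Z;\Theta\mid\mathcal D)=n[F(\alpha,h+t\mathbf1)-F(\alpha,h)]-o(n).$$

Let $n\to\infty$ and then $t\downarrow0$. By regularity, $\operatorname{mmse}(Z\mid\mathcal D,\Theta)\ge\operatorname{mmse}(Z\mid\mathcal D)-o(n)$. Orthogonality of conditional expectations gives the second claim. ∎

### C.2 Proof of Lemma 3

**Step 1: coupling the cores.** We construct $Z_1^\sharp,\dots,Z_d^\sharp$ successively from $(Z,\Theta)$ and fresh randomness. Suppose $Z_{<i}^\sharp$ has the prior law and is independent of $(\Theta,Z_{\ge i})$.

Given $(\Theta,Z_{>i},Z_{<i}^\sharp)$, the law of $Z_i$ has expected divergence $I(Z_i;\Theta\mid Z_{>i})=o(n)$ from its prior. Marton's inequality supplies $Z_i^\sharp$ with the prior law, independent of these conditioning variables, and differing from $Z_i$ in $o(n)$ coordinates on average. This continues the induction.

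Thus $Z^\sharp$ is independent of $\Theta$, and every hybrid $(Z_{\le i}^\sharp,Z_{>i})$ has the prior law. Bounded fourth moments give $\mathbb E\|Z-Z^\sharp\|^2=o(n)$.

Consecutive hybrids share all modes but one. Apply Lemma 1 to the shared modes, with $S_j=[N_j]$. If $a,a^\sharp$ are the slices in the remaining mode, the two entries differ by

$$\langle a-a^\sharp,\bar g_y\rangle+\langle a,g_y-\bar g_y\rangle-\langle a^\sharp,g_y-\bar g_y\rangle.$$

Averaged over $\mathbf x$, the first term has second moment at most $2\mathbb E\|Z_i-Z_i^\sharp\|^2/n_i=o(1)$. The other two have second moment $o(1)$, since each of $a,a^\sharp$ is independent of the shared modes. Hence $\mathbb E\operatorname{avg}_{\mathbf x}(u_{\mathbf x}-u_{\mathbf x}^\sharp)^2\to0$. The Gaussian limit of $u_{\mathbf x}$ and (A3) then give

$$\mathbb E\operatorname{avg}_{\mathbf x}\|p(\cdot\mid u_{\mathbf x})-p(\cdot\mid u_{\mathbf x}^\sharp)\|_{L^1}\to0.\tag{11}$$

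**Step 2: coupling the data.** List the coordinates of $Y$ and then the samples as $O_1,\dots,O_L$, where $L=n+m$. Given $Z$, they have a product law $P_Z$.

Given $(Z,Z^\sharp,\Theta)$, their expected divergence from $P_Z$ is $I(\mathcal D;\Theta\mid Z)=o(n)$. Couple them to $P_Z$ by Marton's inequality, and couple $P_Z$ to $P_{Z^\sharp}$ maximally in each coordinate. By Step 1, the resulting $\mathcal D^\sharp$ differs from $\mathcal D$ in $o(n)$ observations on average. The pair $(Z^\sharp,\mathcal D^\sharp)$ is a copy of $(Z,\mathcal D)$ independent of $\Theta$. Put $\hat Z^\sharp=\mathbb E[Z^\sharp\mid\mathcal D^\sharp]$.

**Step 3: erasing disagreements loses little information.** Let $T$ contain every $l$ with $O_l\ne O_l^\sharp$, and every coordinate $l\le n$ where $Z$ and $Z^\sharp$ differ. Since $\mathbb E|T|=o(n)$, its entropy satisfies $\mathsf H(T)=o(n)$. Both systems share $\mathcal F=(T,O_{T^c})$. We claim

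$$I(Z;\mathcal D\mid\mathcal F)=o(n).\tag{12}$$

Use $\mathcal N(0,1)$ as the reference law for a coordinate of $Y$, and the uniform law times $\mu$ for a sample. Let $\ell_l$ be the log-likelihood ratio of $O_l$ given $Z$ against its reference. Then $\mathbb E\ell_l^2\le C$.

For a fixed set $A$, put $\theta_A=\mathbb P(T=A\mid Z,O_{A^c})$. Given $(Z,O_{A^c},T=A)$, the law of $O_A$ has density at most $1/\theta_A$ against its law given $Z$. Mutual information is at most the expected divergence from any reference law. Therefore

$$I(Z;\mathcal D\mid\mathcal F)\le\sum_A\mathbb E\Big[\theta_A\log\frac1{\theta_A}\Big]+\mathbb E\sum_{l\in T}\ell_l\le\mathsf H(T)+\sqrt{CL\,\mathbb E|T|},$$

by Jensen and Cauchy–Schwarz. This proves (12). The same argument applies to the second system.

**Step 4: comparing the estimators.** Let $X$ be $Z$ with the coordinates in $T$ set to zero. The second system gives the same $X$. Choose $t\to0$ so slowly that both versions of (12) are $o(tn)$. Put $Y'=\sqrt tX+\xi$ with fresh noise, and $\mathcal C=(\mathcal F,Y')$. By (7),

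$$\frac t2\operatorname{mmse}(X\mid\mathcal C)\le I(Z;Y'\mid\mathcal F)\le I(Z;\mathcal D\mid\mathcal F)+I(Z;Y'\mid\mathcal D,T)\le o(tn)+\frac t2\operatorname{mmse}(Z\mid\mathcal D).$$

Since $\mathbb E\|Z-X\|^2=o(n)$, we get $\operatorname{mmse}(Z\mid\mathcal C)\le\operatorname{mmse}(Z\mid\mathcal D)+o(n)$.

The variable $\mathcal G=(\mathcal D,T,Y')$ determines both $\mathcal C$ and $\mathcal D$. It satisfies $I(Z;\mathcal G\mid\mathcal D)\le\mathsf H(T)+tn/2=o(n)$. By Lemma 2, the MMSEs given $\mathcal C$, $\mathcal D$ and $\mathcal G$ therefore differ by $o(n)$. Orthogonality gives

$$\mathbb E\|\hat Z-\mathbb E[Z\mid\mathcal C]\|^2=o(n).$$

Likewise, $\mathbb E\|\hat Z^\sharp-\mathbb E[Z^\sharp\mid\mathcal C]\|^2=o(n)$. Finally, Step 1 gives $\mathbb E\|\mathbb E[Z-Z^\sharp\mid\mathcal C]\|^2=o(n)$. ∎

## Appendix D. Proof of Lemma 4

### D.1 Proof of Equation (4)

The matrix $\mathbb E\hat Z_i\hat Z_i^T$ lies between $0$ and $I$. It commutes with permutations of the slices, rows and columns of core $i$, since a permutation of a bond index can be undone in the neighboring core. It is therefore scalar on the tensor product of the three zero-sum subspaces, an irreducible representation that occurs once. This subspace has dimension $(1-o(1))n_i$. By Lemma 2, the matrix is within $o(n)$ of $q_iI$ in trace norm.

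Each $(Z^a,\mathcal D)$ has the law of $(Z,\mathcal D)$. Substituting the independent copy from Lemma 3 proves the first statement in (4), the case $a=b$ of the second, and

$$\mathbb E\langle M\hat Z_i,\hat Z_i\rangle=q_i\,\mathbb E\operatorname{Tr}M+o(n).$$

For $a\ne b$, conditional independence gives $I(Z^a;Z^b,\Theta\mid\mathcal D)=o(n)$. By Lemma 2, we may replace $Z_i^a$ by $\hat Z_i$ in $\mathbb E\langle MZ_i^a,Z_i^b\rangle$ at cost $o(n)$. We may then replace $Z_i^b$ in the same way. This proves (4). It extends to complex $M$ by linearity.

### D.2 Overlaps of Products

Fix $a,b$. Set $X_{d+1}=I_{r_1}$ and, for $j=d,\dots,2$,

$$X_j=r_{j+1}^{-1}Z_j^a(x_j)X_{j+1}Z_j^b(x_j)^T.$$

With $\tau_j=\operatorname{Tr}X_j/r_j$, we have $\tau_{d+1}=1$ and $\tau_2=\langle g_y^a,g_y^b\rangle$. The norms $\|X_j\|_{\rm op}$ are tight. It suffices to show that $\tau_j-q_j^{ab}\tau_{j+1}\to0$ in probability.

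Fix $K\ge1\ge\eta>0$. Let $\bar X$ be a nearest point to $X_{j+1}$ in an $\eta$-net of the operator-norm ball of radius $K$. The net can be chosen with $e^{O(r^2)}$ points. For $x\in[N_j]$, put

$$\Delta_x=\frac{\langle Z_j^a(x)\bar X,Z_j^b(x)\rangle}{r_jr_{j+1}}-q_j^{ab}\frac{\operatorname{Tr}\bar X}{r_{j+1}}.$$

The variable $\Theta=(\bar X,(\operatorname{sign}\Delta_x)_x)$ has entropy $O(r^2+N)=o(n)$. Apply (4) to

$$M:(B_x)_x\longmapsto(\operatorname{sign}(\Delta_x)B_x\bar X)_x.$$

This gives $\operatorname{avg}_x\mathbb E|\Delta_x|\to0$, and the terms are equal by symmetry. On $\{\|X_{j+1}\|_{\rm op}\le K\}$, replacing $\bar X$ by $X_{j+1}$ changes $\Delta_x$ by at most $2\eta$ in expectation. Let $\eta\to0$ and $K\to\infty$. ∎

## Appendix E. Proof of Proposition 1

Fix $s\in\mathbb R^k$. Put $U=\sum_as_au_{\mathbf x}^a$ and $\omega=\sum_{a,b}s_as_b\prod_jq_j^{ab}$. We will prove

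$$\mathbb E[Ue^{\mathrm iU}]-\mathrm i\omega\,\mathbb Ee^{\mathrm iU}\to0.\tag{13}$$

Throughout, $D=r_1r_2$, and $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors.

**Step 1: noisy copies.** Let $\lambda\ge1$. For $j\ge2$, let $S_j$ be the first $\lceil N_j/\lambda\rceil$ indices. In each replica, replace every entry $z$ of these slices by $(z+w/\lambda)/\sqrt{1+\lambda^{-2}}$, with fresh standard Gaussian $w$.

Within one replica the modified entries satisfy (A1), so Lemma 1 supplies vectors $\bar g_y^a$. Define

$$G_y=(s_a\bar g_y^a)_{a\le k},\qquad A_x=(Z_1^a(x))_{a\le k},\qquad\rho_{yy'}=\langle G_y,G_{y'}\rangle.$$

With $c=2\|s\|^2$,

$$\operatorname{avg}_yG_yG_y^T\preceq\frac cDI,\qquad|\rho_{yy'}|\le2c,\qquad\operatorname{avg}\rho_{yy'}^2\le\frac{2c^2}D.\tag{14}$$

For fixed $\lambda$, Lemma 1 and Cauchy–Schwarz give

$$\varepsilon:=D\lambda^4e^{2c\lambda^2}\,\mathbb E\operatorname{avg}|\rho_{yy'}|^3\to0.$$

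Now let $\lambda\to\infty$ so slowly that $\lambda=o(N)$ and both $\varepsilon$ and the errors in Lemma 1 still vanish. The added noise changes $g_y^a$ by $O(1/\lambda)$ in $L^2$. Thus $\mathbb E\operatorname{avg}_y\|g_y^a-\bar g_y^a\|^2\to0$.

The core $Z_1^a$ is independent of the other cores of its own replica. It follows that $\langle A_x,G_y\rangle$ approximates the value of $U$ at $(x,y)$ in mean square, averaged over $[N_1]\times S$.

Take further noisy copies $A_x'=A_x+\lambda w_x'$ and $A_x''=A_x+\lambda w_x''$, with independent standard Gaussian noise. Let $\Theta$ consist of all these copies and all the modified slices. The Gaussian capacity bound gives

$$I(\mathcal D,Z^1,\dots,Z^k;\Theta)\le Cn\Big(\frac{\log(1+\lambda^2)}\lambda+\frac1{\lambda^2}\Big)=o(n).\tag{15}$$

**Step 2: an affine approximation determined by $\Theta$.** Suppress $x$, and define

$$\Gamma=\operatorname{avg}_yG_ye^{\mathrm i\langle A,G_y\rangle},\qquad K=\operatorname{avg}_yG_yG_y^Te^{\mathrm i\langle A,G_y\rangle}.$$

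By (14), $\|\Gamma\|^2\le c/D$ and $\|K\|_{\rm op}\le c/D$. To estimate them from the noisy copies, put

$$e_y(B)=\exp\Big(\mathrm i\langle B,G_y\rangle+\frac{\lambda^2}2\|G_y\|^2\Big).$$

Then $e_y(A+\lambda w)=e^{\mathrm i\langle A,G_y\rangle}e_y(\lambda w)$. For standard Gaussian $w$, direct integration shows that the two families

$$e_y(\lambda w)-1\qquad\text{and}\qquad e_y(\lambda w)-1-\mathrm i\lambda\langle w,G_y\rangle$$

are centered. Their Hermitian covariances are, respectively, $e^{\lambda^2\rho_{yy'}}-1$ and $e^{\lambda^2\rho_{yy'}}-1-\lambda^2\rho_{yy'}$.

Let $K'$ be the Euclidean projection of $\operatorname{avg}_yG_yG_y^Te_y(A')$ onto the operator-norm ball of radius $c/D$. This ball is convex and contains $K$. The first covariance formula gives

$$\mathbb E\|K'-K\|^2\le\mathbb E\operatorname{avg}\rho_{yy'}^2\,|e^{\lambda^2\rho_{yy'}}-1|\le\frac{\varepsilon}{\lambda^2D}.\tag{16}$$

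The second gives

$$\operatorname{avg}_yG_ye_y(A'')=\Gamma+\mathrm i\lambda Kw''+\zeta,\qquad\mathbb E\|\zeta\|^2\le\varepsilon/D.$$

Set $B=\operatorname{avg}_yG_ye_y(A'')-\mathrm iK'A''$. Both $B$ and $K'$ are functions of $\Theta$, and

$$\Gamma=B+\mathrm iK'A-\mathrm i\lambda(K-K')w''-\zeta.\tag{17}$$

Since $w''$ is independent of $(K,K')$, the last two terms have expected squared norm $o(1/D)$. Solving (17) for $B$ also shows that $\mathbb E\|B\|^2=O(1/D)$, with a constant independent of $\lambda$.

**Step 3: applying Lemma 4.** Pair (17) with $A_x$ and average over $x$. By Step 1 and symmetry of the indices,

$$\mathbb E[Ue^{\mathrm iU}]=\mathbb E\operatorname{avg}_x\langle A_x,B_x\rangle+\mathrm i\,\mathbb E\operatorname{avg}_x\langle A_x,K_x'A_x\rangle+o(1).$$

In the first term we may replace $A_x$ by $\mathbb E[A_x\mid\Theta]$. By (15) and (4), its average squared norm has expectation $o(D)$, so this term vanishes.

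For the second term, let $K_x'^{ab}$ denote the $D\times D$ blocks of $K_x'$. Apply (4) to the block-diagonal matrix with blocks $DK_x'^{ab}$. This gives

$$\mathbb E\operatorname{avg}_x\langle A_x,K_x'A_x\rangle=\sum_{a,b}q_1^{ab}\,\mathbb E\operatorname{avg}_x\operatorname{Tr}K_x'^{ab}+o(1).$$

By (16), $K'$ may be replaced by $K$ in these traces. Finally,

$$\operatorname{Tr}K_x^{ab}=s_as_b\operatorname{avg}_y\langle\bar g_y^a,\bar g_y^b\rangle e^{\mathrm i\langle A_x,G_y\rangle}.$$

By Lemma 4 and Step 1, the bounded inner products converge to $\prod_{j\ge2}q_j^{ab}$ in mean, averaged over $y$. This proves (13).

**Step 4: identifying the limit.** Apply (13) to $ts$ for every real $t$. Since $U$ has bounded moments, the characteristic function of any subsequential limit satisfies $\phi'(t)=-\omega t\phi(t)$. Hence $U$ converges to $\mathcal N(0,\omega)$, and the Cramér–Wold theorem gives the first claim.

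Let $\nu_n$ be the posterior law of $u_{\mathbf x}$. The first claim says that

$$\mathbb E\prod_{a\le k}\int f_a\,d\nu_n\to\mathbb E\prod_{a\le k}\int f_a\,d\nu_Q$$

for all $k$ and all bounded continuous $f_a$. These moments determine the law of a random probability measure. The $\nu_n$ are tight because their means are, so the second claim follows. ∎

## Appendix F. Proof of Theorem 1

At a regular point, Proposition 1, Lemma 5 and (8) give $j_m\to J(Q)$. Concavity in $\alpha$ then gives (5).

Write $H(q)=J(\prod_iq_i)$. If a random $q$ satisfies $\mathbb E\prod_iq_i\ge\prod_i\mathbb Eq_i$, then concavity and monotonicity of $J$ give

$$\mathbb EH(q)\le H(\mathbb Eq).\tag{18}$$

Fix $T,\eta>0$. By uniform continuity and monotonicity, every sufficiently small $\delta>0$ has the following property on $[0,1]^d$:

$$q_i\le q_i'+4\delta/\kappa_i\ \text{ for all }i\quad\Longrightarrow\quad H(q)>H(q')-\eta.\tag{19}$$

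### F.1 Upper Bound

Let $F^\epsilon(\alpha,h)=\mathbb EF((\alpha,h)+\epsilon\chi)$, where the $d+1$ coordinates of $\chi$ are independent with a smooth density supported in $(0,1)$. Put $q_i^\epsilon=1-2\partial_{h_i}F^\epsilon/\kappa_i$.

By (5), $\partial_\alpha F=H(q(\alpha,h))$ almost everywhere. The functions $q_i(\alpha,h)$ are nondecreasing, so association and (18) yield

$$\partial_\alpha F^\epsilon\le H(q^\epsilon).$$

Fix $q$ with every $R_i(q_i)$ finite. On $[0,T]\times[0,\infty)^d$, consider

$$w=F^\epsilon-\Phi(q;\cdot,\cdot)-\eta\alpha-\delta\sum_ih_i.$$

The definition of $R_i$ gives $F(0,h)\le\Phi(q;0,h)$. Since $F$ is Lipschitz, $w$ attains its maximum, and $w\le C\epsilon$ at $\alpha=0$.

Suppose a maximum has $\alpha>0$. There $\partial_{h_i}w\le0$, including when $h_i=0$. Hence $q_i\le q_i^\epsilon+2\delta/\kappa_i$. Also $\partial_\alpha w\ge0$, so $H(q^\epsilon)\ge H(q)+\eta$. This contradicts (19).

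Thus $w\le C\epsilon$ everywhere. Letting $\epsilon,\delta,\eta\to0$ gives $F\le\min_q\Phi$.

### F.2 Lower Bound

For $q_i=1-2I_i'(\gamma)$, the function $t\mapsto R_i(q_i)+t(1-q_i)/2$ is the tangent to $I_i$ at $\gamma$. Since $I_i$ is concave and $I_i'(\gamma)\to0$ as $\gamma\to\infty$, finitely many tangents have minimum at most $I_i(t)+\delta(1+t)$ for all $t\ge0$.

Let $\mathcal Q$ be the product of the corresponding finite sets of values $q_i$, and put

$$\Psi(\alpha,h)=-\epsilon\log\sum_{q\in\mathcal Q}e^{-\Phi(q;\alpha,h)/\epsilon}.$$

Then

$$\Psi\ge\min_q\Phi-\epsilon\log|\mathcal Q|,\qquad\Psi(0,h)\le F(0,h)+\delta\Big(1+\sum_ih_i\Big).$$

Consider the law on $\mathcal Q$ proportional to $e^{-\Phi/\epsilon}$, and let $\bar q$ be its mean. This law is log-supermodular. Indeed, $-H$ is a convex increasing function of the increasing supermodular function $\prod_iq_i$, and the other terms of $\Phi$ are separable. By association and (18),

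$$\partial_\alpha\Psi\le H(\bar q),\qquad\partial_{h_i}\Psi=\frac{\kappa_i}2(1-\bar q_i).$$

On $[0,T]\times(0,\infty)^d$, consider

$$w=F-\Psi+\eta\alpha+\delta\sum_i(2h_i+h_i^{-1}).$$

We have $w\ge-\alpha J(0)-\delta+\delta\sum_i(h_i+h_i^{-1})$. So $w$ attains its minimum, and $w\ge-\delta$ at $\alpha=0$.

Suppose a minimum has $\alpha>0$. There a smooth function touches the concave function $F(\alpha,\cdot)$ from below, so the point is regular. The first-order conditions in $h$ give $q_i(\alpha,h)\le\bar q_i+4\delta/\kappa_i$. The left derivative in $\alpha$, together with (5), gives

$$H(q(\alpha,h))\le\partial_\alpha^-F\le\partial_\alpha\Psi-\eta\le H(\bar q)-\eta.$$

This contradicts (19), so $w\ge-\delta$ everywhere.

Let $\epsilon$, then $\delta$, then $\eta$ tend to zero. We obtain $F\ge\min_q\Phi$ for positive $h$. The inequality extends to the boundary because $F$ is continuous and $\min_q\Phi$ is nondecreasing in $h$. Since $T$ is arbitrary, every subsequential limit equals $\min_q\Phi$. ∎

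## Appendix G. Proofs of the Remaining Results

### G.1 Proof of Theorem 2

For any minimizer $q$, the number $J(\prod_iq_i)$ is a supergradient of the concave function $F(\cdot,h)$. This function is differentiable outside a countable set, and $J$ is injective. So the product is unique outside that set.

Now suppose it is unique at $(\alpha,h)$. Since $\Phi$ is lower semicontinuous and $F$ is continuous, limits of minimizers at nearby points are minimizers at $(\alpha,h)$. Their products therefore tend to $Q$. Varying $\alpha$ shows that $\partial_\alpha F(\alpha,h)=J(Q)$, and hence $j_m(h)\to J(Q)$.

**(a)** Choose regular points $(\alpha,h')$ with $h'\ge h$ and $h'\to h$. At such a point every minimizer equals (3), because it supplies a supergradient in $h'$. Proposition 1 and a diagonal choice give $h^{(n)}$.

**(b)** By (a) and Lemma 5, the perturbed predictive density converges to $p_{\nu_Q}$, and $j_m(h^{(n)})\to J(Q)$. Realize the perturbation as an additional observation $Y'$. For a new output $v$,

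$$I(v;Y'\mid\mathcal D(m,h))=j_m(h)-j_m(h^{(n)})\to0.$$

By Pinsker's inequality, the expected $L^1$ distance between the perturbed and unperturbed predictive densities tends to zero.

**(c)** For Gaussian noise, the posterior characteristic function of $u_{\mathbf x}$ at $t$ equals that of $v$ times $e^{\sigma^2t^2/2}$. By the proof of (b), the perturbed and unperturbed posterior characteristic functions differ by $o(1)$ in mean. The unperturbed replicas therefore have the same Gaussian limit. Their moments are bounded, so the MMSE $1-\mathbb Eu_{\mathbf x}^1u_{\mathbf x}^2$ tends to $1-Q$. ∎

### G.2 Proof of Corollary 1

Here $J(Q)=\frac12\log(1+(1-Q)/\sigma^2)$ and $R_i(q)=-\frac12(q+\log(1-q))$. The function $t\mapsto R_i(e^t)$ is convex, so for a given product the potential is minimized by equal coordinates. Theorem 2(c) gives the formula for the MMSE.

For $q>0$, we have $\varphi(q)\le\varphi(0)$ exactly when the ratio in (6) is at most $\alpha$, and likewise with strict inequalities. For $d\ge3$, this ratio diverges as $q\to0$. This proves the claims about the threshold and the jump.

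On $[0,1]$, $1+q+q^2\ge e^q$. Hence

$$-\log(1-q^d)\le-q-\log(1-q),$$

which gives $\alpha_c\ge1$. Letting $\sigma\to0$ and then $q\to1$ in the ratio gives $\alpha_c\to1$.

Finally, $\varphi(q)-\varphi(0)$ is bounded below on compact subsets of $[0,1)$, uniformly in $\sigma$. At $q=1-\sigma^2$ it equals $(\alpha-1)\log\sigma+O(1)$. For $\alpha>1$, the minimizers therefore tend to $1$. ∎

### G.3 Proof of Theorem 3

Apart from linearity in each mode and symmetry of the indices, the ring structure was used in three places. We check each with $D=r$.

*The moment estimates in Appendix B.* The coordinates of $\sqrt r\,g_y$ are independent and standardized, with bounded moments. For $y\ne y'$, the inner product $\langle g_y,g_{y'}\rangle$ is an average of $r$ independent centered variables. This gives (9) and the estimates preceding it.

*The symmetry in Appendix D.1.* Use permutations of $[N_i]$ and of the common rank index. The product of the two zero-sum subspaces again has dimension $(1-o(1))n_i$.

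*The recursion in Appendix D.2.* Take $X_j$ diagonal, with entries $\prod_{i\ge j}Z_i^a(x_i,\ell)Z_i^b(x_i,\ell)$. By Hölder's inequality, these have bounded moments. Rounding them to a fixed finite set gives $\bar X$ with bounded operator norm, entropy $O(r)$, and arbitrarily small mean-square error per entry. The argument with $\Delta_x$ then applies with normalization $r$, and Cauchy–Schwarz controls the rounding error.

All other steps are unchanged. ∎
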